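\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}[1]{\langle #1\rangle}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbQ}{\mathbb{Q}}

\title{Escape barriers of the order of the rank\\
for complex matrix-multiplication decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

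\begin{document}
\maketitle

\begin{abstract}
We ask how many summands must temporarily be added to a tensor decomposition
before local rewriting can shorten it. Let $R(n)$ be the rank of $n\times n$
matrix multiplication. Over $\bbC$ we prove that the worst case over all
non-optimal decompositions is $\Theta(R(n))$, so that its exponent is $\omega$.
The lower bound persists when one rewrite may discard a small constant times
$R(n)$ summands. It is attained by decompositions of length $\Theta(n^4)$.
The proof confines every low path from a generic decomposition to approximate
linear images of that decomposition, using transcendence-degree estimates.
We also construct much shorter traps. Over every infinite field, some
decompositions of length $O(R(n))$ require more than $n^2/3$ extra summands,
for $n\ge3$. Over every finite field, for large $n$ and
$2\le h\le n^2/(30\log_2n)$, some decompositions of length
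$O(R(n)h\log^2h)$ require more than $h$. Hence over no field does a fixed
allowance of extra summands make flip-graph search complete for all $n$ and
all starting points. No new bound on $R(n)$ is obtained.
\end{abstract}

\section{Introduction and results}\label{sec:intro}

How much longer must a tensor decomposition become before local rewriting can
make it shorter? Let $A,B,C$ be $N$-dimensional spaces over a field and let
$T\in A\otimes B\otimes C$. A decomposition $D$ of $T$ is a finite multiset of
nonzero product tensors with sum $T$. It is optimal if $|D|=\rank T$.
An \emph{elementary move} replaces at most two summands by at most two summands
with the same sum. Examples are splitting a summand along one factor, merging
two summands, inserting or cancelling a pair $x,-x$, and the flip
\begin{equation}\label{eq:flip}
a\otimes b\otimes c+a\otimes b'\otimes c'
=a\otimes(b-\lambda b')\otimes c+a\otimes b'\otimes(c'+\lambda c).
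\end{equation}
The \emph{escape height} $\esc(D)$ of a non-optimal $D$ is the least $h$ such
that elementary moves lead from $D$ to a shorter decomposition without
exceeding length $|D|+h$. Let $\beta(T)$ be the largest escape height. It is the
smallest allowance, measured from the best length found so far, that permits
descent to an optimal decomposition from every starting point.

Our lower bounds allow much larger moves. Write $d(D,D')$ for the number of
summands of $D$, counted with multiplicity, that do not occur in $D'$.

\begin{definition}
An \emph{$h$-path} from $D$ is a sequence $D=D_0,D_1,\ldots$ of decompositions
of $T$ with $|D_j|\le|D|+h$ and $d(D_j,D_{j+1})\le h$ for all $j$. A non-optimal
$D$ is an \emph{$h$-trap} if no $h$-path from $D$ contains a shorter
decomposition.
\end{definition}

For $h\ge2$, an $h$-trap has escape height greater than $h$.
Put $R(n)=\rank\M{n,n,n}$ over the field under discussion.

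\begin{theorem}[The worst barrier]\label{thm:main}
There are absolute constants $\kappa>0$ and $n_0$ such that, over $\bbC$ and for
$n\ge n_0$, the tensor $\M{n,n,n}$ has a $\lfloor\kappa R(n)\rfloor$-trap of
length between $0.75n^4$ and $0.81n^4$. Moreover
\[
\kappa R(n)\le\beta(\M{n,n,n})\le R(n)+n^2+1.
\]
Thus $\beta(\M{n,n,n})=\Theta(R(n))=n^{\omega+o(1)}$.
\end{theorem}

The theorem determines the barrier in terms of the rank, although the rank
itself is unknown. It follows from a statement about all tensors. Let $R_*(T)$
be the least rank of an image of $T$ under a quotient map from one factor space
onto a space of dimension at least $N/200$.

\begin{theorem}[Arbitrary complex tensors]\label{thm:general}
There are absolute constants $\kappa_0>0$ and $N_0$ such that, for $N\ge N_0$,
every $T\in\bbC^N\otimes\bbC^N\otimes\bbC^N$ has a
$\lfloor\kappa_0\max(R_*(T),N)\rfloor$-trap of length between $0.75N^2$ and
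$0.81N^2$.
\end{theorem}

The traps of Theorem~\ref{thm:main} are longer than the standard algorithm.
Traps also occur at nearly optimal lengths, and over the finite fields on which
searches are usually run.

\begin{theorem}[Short traps]\label{thm:short}
\emph{(a)} Over an infinite field, for $n\ge3$, the tensor $\M{n,n,n}$ has a
$\lfloor n^2/3\rfloor$-trap of every length $\ell\ge3R(n)+3n^2$.

\emph{(b)} Over a finite field, for sufficiently large $n$ and every integer $h$
with $2\le h\le n^2/(30\log_2n)$, it has an $h$-trap of length
$O(R(n)h\log^2h)$. The implied constant is absolute.
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Field & Length of the trap & Escape height exceeds\\
\midrule
$\bbC$ & $\Theta(n^4)$ & $\kappa R(n)$\\
infinite & any $\ell\ge3R(n)+3n^2$ & $n^2/3$\\
finite & $O(R(n)h\log^2h)$ & $h$, for $2\le h\le n^2/(30\log_2n)$\\
\bottomrule
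\end{tabular}
\caption{Scope of the lower bounds for $\M{n,n,n}$, for large $n$. Over every
field, all escape heights are at most $R(n)+n^2+1$.}
\end{table}

Kauers and Moosbauer \cite{KM} introduced the flip graph, proved that it is
weakly connected, and exhibited an isolated non-optimal scheme for
$\M{2,2,2}$ over $\bbF_2$. Arai, Ichikawa and Hukushima \cite{AIH} added
length-increasing plus-transitions. Strong connectivity with such moves over
$\bbF_2$ is treated in \cite{AIH,MGLM,Koy}. Koyfman \cite{Koy} points out that a
connecting path may climb far higher than the allowance used in a search.
These works do not bound the necessary climb from below, and we know of no
earlier lower bound that grows with $n$. Our traps are traps for these searches.
A plus-transition is a split followed by a flip, and a reduction in the sense of
\cite{KM} is a sequence of flips \eqref{eq:flip} after which a summand vanishes.
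Identifying decompositions under the symmetries of $T$ changes nothing, since
symmetries carry paths to paths.

Our starting point is the work of Agarwal \cite{Aga}. It defines the rank radius
of $D$ as the largest $k$ for which no set of at most $k$ summands can be
shortened, and proves that this radius is at least $12$ for a $48$-term
decomposition of $\M{4,4,4}$. That is a statement about the endpoints of a path,
and \cite{Aga} explicitly leaves reachability aside. An $h$-trap has rank radius
at least $h$, but it must also withstand arbitrarily many successive rewrites.

For $h\le N/3$, the splitting theorem of Lovitz and Petrov \cite{LP}, which is
also a principal tool of \cite{Aga}, turns endpoint rigidity into a statement
about paths. This gives Theorem~\ref{thm:short}. For $h>N$ the number of changed
summands is no longer a useful measure: with $N+1$ spare summands one can alter
one coordinate of every summand. Generic identifiability, as in \cite{CO},
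concerns minimal decompositions and does not address this. We therefore compare
a decomposition with a generic one only up to linear maps, small quotients, and
a few lost summands. Section~\ref{sec:generic} shows that the quotients cannot
accumulate along a path. Sections~\ref{sec:matrices} and~\ref{sec:align} show
that lost summands can be recovered. Finally, the linear maps cannot lose much
rank, because the spare summands would then have to compute a large quotient of
$T$. This last step is where $R_*(T)$ enters.

\section{Escape heights and short traps}\label{sec:short}

The upper bound is an economical form of the splitting argument in
\cite[Thm.~9]{KM}.

\begin{proposition}[Upper bound]\label{prop:upper}
Over any field, elementary moves join any two decompositions $D,D'$ of $T$
through lengths at most $|D|+|D'|+N+1$. Hence $\beta(T)\le\rank T+N+1$.
\end{proposition}

\begin{proof}
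Fix a basis $e_1,\ldots,e_N$ of $A$, and let $p_s$ be the coordinate projection
onto the first $s$ basis vectors. Form $D_s$ by applying $1-p_s$ to the first
factors of $D$ and $p_s$ to those of $D'$, and taking the union. Zero summands
are always deleted. Each $D_s$ decomposes $T$, with $D_0=D$ and $D_N=D'$.

To pass from $D_{s-1}$ to $D_s$, update the summands one at a time. Each update
is an elementary move that also produces a correction $e_s\otimes b\otimes c$.
Keep the corrections in a buffer whose second factors are linearly independent.
If a new $b$ depends on those present, flips \eqref{eq:flip} reduce it to zero.
Thus the buffer never has more than $N+1$ members. At the end it sums to zero,
so independence forces it to be empty.
\end{proof}

A multiset of nonzero vectors is connected if it has no partition into two
nonempty parts whose spans meet only in zero. The splitting theorem
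\cite[Thm.~4]{LP} holds over every field. It says that a connected multiset of at
least two product tensors, whose factors span spaces of dimensions
$d_A,d_B,d_C$, spans a space of dimension at least $d_A+d_B+d_C-2$.
The component count below is the one used for non-minimal decompositions in
\cite[\S7]{LP}.

\begin{lemma}[From Kruskal rank to paths]\label{lem:kruskal}
Suppose $D$ is not optimal and, in each mode, every family of at most $3h$ of its
factors is independent. Then $D$ is an $h$-trap.
\end{lemma}

\begin{proof}
We claim that $d(D,D')\le3h$ implies $d(D,D')\le2(|D'|-|D|)$. Cancel the common
summands, leaving $x_i$ from $D$ and $y_l$ from $D'$. Every connected component
of $\{x_i\}\cup\{-y_l\}$ sums to zero. Suppose a component contains $p$ of the
$x_i$ and $q$ of the $-y_l$. A flattening gives $q\ge p$. If $p\ge1$, splitting
gives $3p-2\le p+q-1$, that is, $p\le q-p+1$. The case $p=q=1$ has been
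cancelled, so $p\le2(q-p)$. Summing over components proves the claim.

One step of an $h$-path increases $d(D,\cdot)$ by at most $h$. By induction, every
$D'$ on the path satisfies $d(D,D')\le2h$ and $|D'|\ge|D|$.
\end{proof}

It remains to make the factors independent without adding many summands.
The construction for (a) is packed secret sharing \cite{FY}.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Put $N=n^2$ and $R=R(n)$, and fix an optimal decomposition
$\sum_{i\le R}a_i\otimes b_i\otimes c_i$.

(a) Take distinct scalars $z_1,\ldots,z_\ell$ with Lagrange basis
$L_1,\ldots,L_\ell$. Choose further distinct scalars $\theta_1,\ldots,\theta_R$
with $w_j=\sum_iL_j(\theta_i)\ne0$ for every $j$. This is possible because $w_j$
is a nonzero polynomial in the $\theta_i$: it equals $1$ when $\theta_1=z_j$ and
the other $\theta_i$ equal another node. Let $a(z)$ be a general $A$-valued
polynomial of degree less than $R+N$ with $a(\theta_i)=a_i$. Its values at any
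$N$ nodes can be prescribed freely, so any $N$ of the $a(z_j)$ are independent.
Choose $b(z),c(z)$ likewise. The product $a(z)\otimes b(z)\otimes c(z)$ has degree
less than $\ell$, so
\[
\M{n,n,n}=\sum_{j=1}^{\ell}w_j\,a(z_j)\otimes b(z_j)\otimes c(z_j).
\]
Lemma~\ref{lem:kruskal} applies with $h=\lfloor N/3\rfloor$.

(b) Let the field be $\bbF_q$. Put $K=3h$, $M_0=\lceil20K\log_2K\rceil$,
$M=K+M_0$ and $\mu=4M^2\le K^9$. We first find an identity
\begin{equation}\label{eq:gadget}
\sum_{j=1}^{\mu}u_j\otimes v_j\otimes w_j=\sum_{i=1}^Ke_i\otimes e_i\otimes e_i
\qquad\text{in }(\bbF_q^M)^{\otimes3}
\end{equation}
in which any $K$ factors of one mode are independent modulo $e_1,\ldots,e_K$.
Choose the $u_j,v_j$ uniformly and independently. A nonzero bilinear form
vanishes at $(u_j,v_j)$ with probability at most $1-(1-1/q)^2\le q^{-1/3}$.
So, except with probability $\mu^Kq^{M^2-(\mu-K)/3}<1/10$, the products
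$u_j\otimes v_j$ span all matrices even after any $K$ are deleted. In that event,
choose $(w_j)$ uniformly among the solutions of \eqref{eq:gadget}. Any $K$ of the
$w_j$ are then jointly uniform. In each mode the independence requirement fails
with probability at most $\mu^K2^{K-M_0}<1/10$. Hence the identity exists.

Divide the optimal decomposition into $\lceil R/K\rceil$ groups of size $K$,
padding with zeros. For each group and each mode, map $e_1,\ldots,e_K$ to the
factors of the group, and map the other basis vectors to independent uniform
vectors. The images of \eqref{eq:gadget} together sum to $\M{n,n,n}$. They have
$\ell=\mu\lceil R/K\rceil=O(RK\log^2K)$ terms, and $R<\ell\le N^3$ for large $n$.
Any $K$ factors of one mode are jointly uniform. Since $K\le N/(5\log_2N)$, the
probability that some such family is dependent is at most $3\ell^K2^{K-N}<1$.
Apply Lemma~\ref{lem:kruskal}.
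\end{proof}

\section{Nearly generic rank-one matrices}\label{sec:matrices}

From now on the ground field is $\bbC$, and $F$ denotes a countable subfield.
For $v\in\bbC^d$, let $\td(v|F)$ be the transcendence degree of $F(v)$ over $F$.
The \emph{deficiency} of $v$ is $\df(v|F)=d-\td(v|F)$. We use the following
standard facts without further comment.
\begin{enumerate}
\item We have $\df(v,w|F)=\df(v|F)+\df(w|F(v))$. An extension of $F$ of
transcendence degree $\Lambda$ increases a deficiency by at most $\Lambda$.
\item If $v$ satisfies $\rho$ independent affine-linear equations over $F$, then
$\df(v|F)\ge\rho$. A surjective linear map defined over $F$ does not increase
deficiency.
\item The \emph{locus} of $v$, the smallest variety over $\bar F$ containing it,
is irreducible of dimension $\td(v|F)$. Every closed condition over $\bar F$
satisfied by $v$ holds on the whole locus.
\end{enumerate}
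We write $a_S$ for the tuple $(a_i)_{i\in S}$. All constants implied by
$O(\cdot)$ are absolute.

In this section $x_i=a_i\otimes b_i\in\bbC^m\otimes\bbC^m$ for $i\in S$. For a
space $Z$ of matrices, put
\[
\Rel(Z)=\Bigl\{\lambda\in\bbC^S:\sum_i\lambda_ix_i\in Z\Bigr\}.
\]

\begin{lemma}[Few relations]\label{lem:relations}
Let $Z$ be defined over $F$. Suppose $|S|$ and $\dim Z$ are at most $m^2/10$,
and $\df(a_S,b_S|F)\le ms$ with $s\ge m$. Then there is $I\subseteq S$ with
\[
|I|\le6s,\qquad \dim\Rel(Z)|_{S\setminus I}\le4s/m.
\]
\end{lemma}

\begin{proof}
Take $t=\lfloor4s/m\rfloor+1\le5s/m$ general elements of $\Rel(Z)$. On every
subset of coordinates their rank is the smaller of $t$ and the dimension of the
restriction of $\Rel(Z)$. Let $\lambda_i\in\bbC^t$ collect their $i$th
coordinates. Obtain $F'$ from $F$ by adjoining all $\lambda_i$ and the $t$
corresponding elements of $Z$. This extension has transcendence degree at most
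$t(|S|+\dim Z)\le ms$, so $\df(a_S,b_S|F')\le2ms$.

Put $W=\spn\{\lambda_i\otimes a_i\}$. The tensor
$\sum_i\lambda_i\otimes a_i\otimes b_i$ is defined over $F'$. This imposes
$m\dim W$ independent equations on $b_S$ over $F'(a_S)$. Therefore
$\dim W\le2s$.

Start with a set $I$ indexing a basis of $W$. While some $i\notin I$ has
$\df(a_i|F'(a_I))\ge m/2$, add it to $I$. There are at most $4s$ additions.
For each remaining $i$, the space $\{a:\lambda_i\otimes a\in W\}$ is defined over
$F'(a_I)$ and contains $a_i$, so it has dimension greater than $m/2$. If the
remaining $\lambda_i$ span a space of dimension $d$, it follows that
$dm/2\le\dim W$. Thus $d\le4s/m<t$, and $d$ is the dimension of
$\Rel(Z)|_{S\setminus I}$.
\end{proof}

\begin{lemma}[Matrices of bounded rank]\label{lem:bounded}
Let $F$ be algebraically closed and let $Z$ be defined over $F$. There are
subspaces $U,V\subseteq\bbC^m$, defined over $F$ and of dimension at most
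$810\dim Z/m$, with the following property. If $M\in Z$ has rank at most $81$,
its image $\bar M$ in $(\bbC^m/U)\otimes(\bbC^m/V)$ satisfies
$\td(\bar M|F)<m/10$.
\end{lemma}

\begin{proof}
Start with $U=V=0$. If some $M$ violates the conclusion, the locus of $\bar M$
has dimension at least $m/10$ and lies in the image $\bar Z$ of $Z$. Choose a
smooth $F$-point $M_0$ of this locus with the same rank as $\bar M$, which is the
largest rank on the locus. The tangent space at $M_0$ lies in $\bar Z$. It also
lies in the tangent space of the determinantal variety, so it vanishes modulo the
column and row spaces of $M_0$. Enlarge $U$ and $V$ by those spaces. Each gains at
most $81$ dimensions, while $\bar Z$ loses at least $m/10$. This can happen at
most $10\dim Z/m$ times.
\end{proof}

The next statement says that a space with a nearly generic rank-one basis
remembers most of that basis, even if the space is known only approximately.

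\begin{proposition}[Matching]\label{prop:matching}
There is an absolute constant $\Gamma$ such that the following holds. Let $y_l$,
$l\in Y$, be finitely many matrices of rank at most one. Put $L=\spn\{x_i\}$ and
$L'=\spn\{y_l\}$. Suppose $\Gamma\le m\le s\le m^2/\Gamma$, $|S|\le m^2/10$, and
\[
\df(a_S,b_S|F)\le ms,\qquad \dim(L+L')\le\dim L+s.
\]
Then there are $U,V\subseteq\bbC^m$ of dimension $O(s/m)$ and at least
$\dim L'-O(s)$ pairs $(i,l)$, with no index repeated, for which $x_i$ and $y_l$
have nonzero proportional images in $(\bbC^m/U)\otimes(\bbC^m/V)$.
\end{proposition}

\begin{proof}
\emph{Short representations.}
For $Y'\subseteq Y$, write $Z(Y')=\spn\{y_l:l\in Y'\}$ and
\[
f(Y')=\min_{I\subseteq S}\bigl(|I|+m\dim\Rel(Z(Y'))|_{S\setminus I}\bigr).
\]
If $|Y'|\le4s$, adjoin the factors of these $y_l$ to $F$ and apply
Lemma~\ref{lem:relations}. This gives $f(Y')\le10(s+2|Y'|)$.
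Start with a set $Y'$ of size at most $s$ such that $L'\subseteq L+Z(Y')$.
Add an index whenever doing so increases $f$ by more than $40$. After $j$
additions, $40j\le f(Y')\le10(3s+2j)$. The process therefore stops with
$|Y'|\le5s/2$ and $f(Y')\le60s$.

Put $\delta(I)=\dim\Rel(Z(Y'))|_{S\setminus I}$, a submodular function of $I$.
Let $I_*$ minimize $|I|/2+m\delta(I)$. Then $|I_*|\le120s$. For $l\in Y$, let
$I_l$ attain the minimum defining $f(Y'\cup\{l\})$. Then
\[
|I_l|+m\dim\Rel(Z(Y'\cup\{l\}))|_{S\setminus I_l}
\le f(Y')+40\le|I_l|+m\delta(I_l)+40.
\]
As $m>40$, the two relation spaces have the same restriction to $S\setminus I_l$.
Write $y_l\equiv\sum_i\lambda_ix_i$ modulo $Z(Y')$. Then $\lambda$ belongs to the
larger relation space, so it agrees outside $I_l$ with an element of the smaller
one. Hence $y_l\in Z(Y')+\spn\{x_i:i\in I_l\}$.

Put $w=|I_l\setminus I_*|$. The inequality $|I_l|+m\delta(I_l)\le f(Y')+40$,
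submodularity, and the choice of $I_*$ give, in turn,
\[
w-40\le m\bigl(\delta(I_l\cap I_*)-\delta(I_l)\bigr)
\le m\bigl(\delta(I_*)-\delta(I_l\cup I_*)\bigr)\le w/2.
\]
Thus $|I_l\setminus I_*|\le80$ for every $l$.

\emph{Removing deficient small sets.}
Let $F_1$ be obtained from $F$ by adjoining the factors of $y_l$, $l\in Y'$.
Then $\df(a_S,b_S|F_1)\le6ms$. Start with $I=I_*$. Add to $I$ any
$J\subseteq S\setminus I$ with $|J|\le80$ and
$\df(a_J,b_J|F_1(a_I,b_I))>m/10$, and repeat. There are at most $60s$ rounds.
Let $F_2$ be the algebraic closure of the final field $F_1(a_I,b_I)$, and put
$Z=Z(Y')+\spn\{x_i:i\in I\}$. This space is defined over $F_2$ and has dimension
$O(s)$. Take $U,V$ from Lemma~\ref{lem:bounded}. Their dimensions are $O(s/m)$,
hence at most $m/2$ when $\Gamma$ is large.

\emph{Comparing ranks.}
For each $l$, fix a representation
\[
y_l=\sum_{i\in J}\lambda_ix_i+M,\qquad
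J\subseteq S\setminus I,\quad |J|\le80,\quad\lambda_i\ne0,\quad M\in Z.
\]
Here $\rank M\le81$, so $\df(a_J,b_J|F_2(\bar M))\le m/5$. The $a_i$, $i\in J$,
are independent modulo $U$ and the column space of $\bar M$. Otherwise one of
them would lie in a space of dimension at most $m/2+160$ defined over
$F_2(\bar M)$ and the others, which would give deficiency at least
$m/2-160>m/5$. The same argument applies to the $b_i$. Consequently
\[
1\ge\rank\bar y_l=|J|+\rank\bar M.
\]
Either $J=\varnothing$ and $y_l\in Z$, or $J=\{i\}$ and
$\bar y_l=\lambda_i\bar x_i\ne0$. The space $L'$ lies in the span of $Z$ and the
$x_i$ that occur in the second case. So at least $\dim L'-\dim Z$ different
indices $i$ occur. Choose one $l$ for each.
\end{proof}

\section{A generic decomposition of a fixed tensor}\label{sec:generic}

Fix $T$, let $N$ be large, and let $F_0$ be the algebraic closure of the field
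generated by the entries of $T$. Put
\[
g=\lceil0.35N^2\rceil,\qquad r=2\lceil0.4N^2\rceil\le0.81N^2,
\]
and divide $[r]$ into equal halves $E_1,E_2$. For a list of triples
$(a_i,b_i,c_i)$, let $D_S$ denote the sublist indexed by $S$, and let $\sigma_S$
be the map $D_S\mapsto\sum_{i\in S}a_i\otimes b_i\otimes c_i$.

\begin{lemma}\label{lem:generic}
We have $\rank T\le2g$, and $T$ has a decomposition
$D=(a_i\otimes b_i\otimes c_i)_{i\in[r]}$ with these properties.
\begin{enumerate}
\item[(i)] $\td(D|F_0)=3Nr-N^3$.
\item[(ii)] For every $g$-subset $S$ of $E_1$ or of $E_2$, the differential of
$\sigma_S$ at $D_S$ is surjective.
\item[(iii)] If $S$ is contained in the union of one half and at most $0.04N^2$
further indices, then $\df(D_S|F_0)=0$.
\end{enumerate}
In particular, any $N$ factors of $D$ in one mode form a basis.
\end{lemma}

\begin{proof}
By Lickteig's theorem \cite{Lic}, the generic rank in
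$\bbC^N\otimes\bbC^N\otimes\bbC^N$ is $\lceil N^3/(3N-2)\rceil$ for $N\ne3$.
This is at most $g$. Thus $\sigma_S$ is dominant when $|S|=g$, and its
differential is surjective on a dense open set.

We use the observation of Blekherman and Teitler \cite{BT} that a dense open set
$\mathcal O$ of tensors meets $T-\mathcal O$. It gives $\rank T\le2g$ at once.
The lists indexed by one half that satisfy (ii) form a dense open set, and their
sums contain a dense open set. So the same observation gives a list indexed by
$[r]$ that has sum $T$ and satisfies (ii). All such lists form a smooth variety
over $F_0$ of dimension $3Nr-N^3$. Let $D$ be a generic point over $F_0$ of one
of its components.

For $S$ as in (iii), the complement contains a $g$-subset of one half. By (ii),
every infinitesimal change of $D_S$ can be compensated on that subset. The
projection of the component to the coordinates of $D_S$ is therefore dominant,
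which proves (iii).
\end{proof}

We fix this $D$ until the end of Section~\ref{sec:confine}. Its length is less
than $N^2$ by a constant fraction. This slack makes the first factors nearly
determined by large quotients of the other two.

\begin{proposition}[Rigidity of one mode]\label{prop:mode}
Let $t$ be an integer with $1\le t\le10^{-7}N$. Let $\pi_B,\pi_C$ be linear maps
on $B,C$ of rank at least $0.98N$. Let $Z$ be a subspace of the tensor product of
their targets, with $\dim Z\le N^2/100$. Suppose these data are defined over an
extension $F$ of $F_0$ of transcendence degree $\Lambda\le tN^2/100$. Put
\[
\mathcal R=\Bigl\{x\in\bbC^r:\sum_ix_i\,\pi_Bb_i\otimes\pi_Cc_i\in Z\Bigr\},
\qquad
\mathcal A=\{(\alpha(a_i))_i:\alpha\in A^*\}.
\]
There are a set $I_0$ with $|I_0|\le48\sqrt{t/N}\,N^2$ and a subspace of
$\mathcal R$ of codimension less than $2t$, each of whose elements agrees outside
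$I_0$ with an element of $\mathcal A$. The same holds in the other two modes.
\end{proposition}

\begin{proof}
Replace the targets by the images $\bar B,\bar C$, and intersect $Z$ with
$\bar B\otimes\bar C$. Put
\[
e=\sqrt{tN}/12\ge t,\qquad s=2tN^2/e=24\sqrt{t/N}\,N^2<0.01N^2.
\]
Fix $g$-subsets $S_1\subseteq E_1$ and $S_2\subseteq E_2$. We claim that, for
$p=1,2$, there is a set $I_p$ of size at most $s$ such that the restriction of
$\mathcal R$ to $K_p=[r]\setminus(S_p\cup I_p)$ has dimension less than $t$
modulo the restriction of $\mathcal A$.

The claim suffices. It gives a subspace of codimension less than $2t$ whose
elements agree on each $K_p$ with an element of $\mathcal A$. These two elements
coincide because $|K_1\cap K_2|\ge N$. Moreover $K_1\cup K_2$ contains the
complement of $I_0=I_1\cup I_2$.

Suppose the claim fails, say for $p=1$. Take $t$ general elements of $\mathcal R$,
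and collect their $i$th coordinates in $\xi_i\in X=\bbC^t$. Put
$a_i^+=(a_i,\xi_i)\in A^+=A\oplus X$. By the assumed failure,
\begin{equation}\label{eq:span}
\text{the vectors $a_i^+$, $i\notin S_1\cup I$, span $A^+$ whenever $|I|\le s$.}
\end{equation}
Let $D^+$ be the list $(a_i^+,b_i,c_i)_i$. On the space of all such lists, consider
the polynomial map
\[
\Phi=\Bigl(\sum_ia_i\otimes b_i\otimes c_i,\
\sum_i\xi_i\otimes\pi_Bb_i\otimes\pi_Cc_i\Bigr)
\]
to $(A\otimes B\otimes C)\oplus(X\otimes\bar B\otimes\bar C)$. We bound the
corank of its differential at $D^+$ in two incompatible ways.

\emph{The corank is large.}
The locus of $D^+$ over $F$ maps into $\{T\}\times(X\otimes Z)$. Bounding its
dimension by that of its Zariski tangent space gives
\[
3Nr-N^3-\Lambda\le\td(D^+|F)\le(3N+t)r-\rank d\Phi+t\dim Z.
\]
Hence the corank is at least
\begin{equation}\label{eq:corank}
t(\dim\bar B\dim\bar C-r-\dim Z)-\Lambda\ge0.13\,tN^2.
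\end{equation}

\emph{Selecting a set of summands.}
View functionals on the target of $\Phi$ as trilinear forms on
$A^+\times B\times C$. For $S\supseteq S_1$, let $Q_S$ be the space of those
functionals that annihilate all partial derivatives belonging to indices in $S$.
It is defined over $F_S=F(D_S^+)$, and its dimension is at least the corank.
By Lemma~\ref{lem:generic}(ii),
\begin{equation}\label{eq:inject}
\text{restriction to $X\times B\times C$ is injective on $Q_S$.}
\end{equation}
In particular $\dim Q_{S_1}\le tN^2$.

Start with $S=S_1$, and repeatedly add an index $i\notin S$ for which either
\begin{enumerate}
\item[(a)] the map $\varphi\mapsto\varphi(a_i^+,\cdot,c_i)$ on $Q_S$ has rank
greater than $e$, or
\item[(b)] $\df(a_i,b_i,c_i|F_S)>e$.
\end{enumerate}
A step of type (a) lowers $\dim Q_S$ by more than $e$, through the derivatives in
$b_i$. There are at most $tN^2/e$ such steps. As long as
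$|S\setminus S_1|\le0.04N^2$, Lemma~\ref{lem:generic}(iii) shows that the number
$j$ of steps of type (b) satisfies
\[
3N|S|-\Lambda\le\td(D_S^+|F)\le(3N+t)|S|-ej.
\]
Thus $j\le tN^2/e$, and the process stops with $|S\setminus S_1|\le s$.
Write $Q$ for the final $Q_S$.

\emph{The corank is small.}
For $v\in A^+$, put $Q(v)=\{\varphi(v,\cdot,\cdot):\varphi\in Q\}$. Let
$i\notin S$. Since (b) fails, $\df(c_i|F_S(a_i^+))\le e+t\le2e$. So $C$ has a
basis with all but at most $2e$ members on the locus of $c_i$ over $F_S(a_i^+)$.
Since (a) fails, the map $\varphi\mapsto\varphi(a_i^+,\cdot,c)$ has rank at most
$e$ for every $c$ on that locus. Each other basis vector contributes rank at most
$N$. Therefore
\begin{equation}\label{eq:slice}
\dim Q(v)\le3eN\qquad\text{for }v=a_i^+,\ i\notin S.
\end{equation}

Fix one such $i$, and let $\mathcal Y$ be the locus of $a_i^+$ over $F_S$. It has
dimension at least $N-e$, and the bound \eqref{eq:slice} holds at all its points.
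Let $\Theta\subseteq A^+$ be the tangent space at a smooth point
$y\in\mathcal Y$. Its codimension is at most $2e$. By \eqref{eq:span}, some family
$(a_l^+)_{l\in J}$ with $J\cap S=\varnothing$ and $|J|\le2e$ spans $A^+$ modulo
$\Theta$. Hence $X$ lies in the span of this family and of some
$v_1,\ldots,v_t\in\Theta$.

Choose analytic arcs $y_j(\varepsilon)$ in $\mathcal Y$ with $y_j(0)=y$ and
$y_j'(0)=v_j$. For $\varepsilon\ne0$, evaluate the first argument of
$\varphi\in Q$ at the vectors
\[
a_l^+\quad(l\in J),\qquad (y_j(\varepsilon)-y)/\varepsilon\quad(1\le j\le t).
\]
This linear map factors through evaluation at no more than $2e+t+1\le4e$ points
satisfying \eqref{eq:slice}. Its rank is at most $12e^2N$, and the bound persists
as $\varepsilon\to0$. The limiting map is injective by \eqref{eq:inject}. Thus
$\dim Q\le12e^2N=tN^2/12$, contradicting \eqref{eq:corank}.
\end{proof}

\section{Alignments}\label{sec:align}

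\begin{definition}
An \emph{alignment} of a decomposition $D'$ of $T$ consists of a set
$I\subseteq[r]$, a submultiset $(a_i'\otimes b_i'\otimes c_i')_{i\in I}$ of $D'$
with chosen factors, endomorphisms $P_A,P_B,P_C$, and subspaces $U_A,U_B,U_C$ of
$A,B,C$, such that for all $i\in I$
\[
a_i'-P_Aa_i\in U_A,\qquad b_i'-P_Bb_i\in U_B,\qquad c_i'-P_Cc_i\in U_C.
\]
Bars denote images modulo these subspaces. The \emph{loss} is $r-|I|$. The
\emph{width} is the largest dimension of the three subspaces. The \emph{rank} is
the least rank of $\bar P_A,\bar P_B,\bar P_C$.
\end{definition}

If $|D'|\le r+h$ and the loss is $k$, at most $k+h$ summands of $D'$ are
unaligned. The maps and subspaces are defined over an extension of $F_0$ of
transcendence degree at most $6N^2$.

We give two ways to improve an alignment. The first reduces its width at the
price of a larger loss.

\begin{proposition}[Reducing the width]\label{prop:width}
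Let $t$ be an integer with $1000\le t\le10^{-7}N$, and let $|D'|\le r+h$. Suppose
$D'$ has an alignment of rank at least $0.99N$ and loss $k$, where
$k+h\le tN/1000$. Then it has an alignment of width at most $2t$, rank at least
$0.99N-2t$, and loss at most $k+144\sqrt{t/N}\,N^2$.
\end{proposition}

\begin{proof}
Let $Z\subseteq(B/U_B)\otimes(C/U_C)$ be spanned by the images of the $N$
first-mode slices of $T$ and by the products $\bar b'\otimes\bar c'$ of the
unaligned summands. It has dimension at most $N+k+h\le N^2/100$. Together with
$\bar P_B,\bar P_C$, it is defined over an extension of $F_0$ of transcendence
degree at most $6N^2+2N(k+h)\le tN^2/100$. Contracting $D'$ with $\alpha\in A^*$
gives
\[
\sum_{i\in I}\alpha(a_i')\,\bar P_Bb_i\otimes\bar P_Cc_i\in Z.
\]
Apply Proposition~\ref{prop:mode} to the vectors $(\alpha(a_i'))_{i\in I}$,
extended by zero. It gives a set $I_0$ and a subspace $A_1\subseteq A^*$ of
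codimension less than $2t$ such that each $\alpha\in A_1$ admits an
$\alpha'\in A^*$ with $\alpha(a_i')=\alpha'(a_i)$ on $I\setminus I_0$. These $a_i$
span $A$, so $\alpha'$ is unique and linear in $\alpha$. Extend the map
$\alpha\mapsto\alpha'$ to $A^*$ and take its transpose as the new $P_A$. Take
$A_1^\perp$ as the new $U_A$.

Do this in each mode, always starting from the original alignment, and delete the
three sets $I_0$ from $I$. At least $N$ indices remain. By the original alignment,
the remaining $a_i'$ span at least $0.99N$ dimensions. Modulo the new $U_A$ they
lie in the image of the new $\bar P_A$. The other modes are the same, and the rank
bound follows.
\end{proof}

The second improvement halves the loss and increases the width only slightly.

\begin{proposition}[Halving the loss]\label{prop:halve}
There are absolute constants $\eta\in(0,1)$ and $\Gamma'$ such that the following
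holds for large $N$. Let $|D'|\le r+h$, and suppose $D'$ has an alignment of rank
at least $N/2$ and loss $k$, where
\[
h\le\eta k,\qquad \eta^{-3}N\le k\le\eta^3N^2.
\]
Then it has an alignment of loss at most $k/2$ with the same endomorphisms, in
which each subspace has been enlarged by at most $\Gamma'k/N$ dimensions.
\end{proposition}

\begin{proof}
We take $\eta$ sufficiently small; implied constants do not depend on it. Put
$m=\lfloor\eta N\rfloor$ and $S=[r]\setminus I$. The hypotheses give
\[
k\le m^2/10,\qquad m\le\eta k,\qquad N^2\le2\eta^2km.
\]
Index the unaligned summands of $D'$ by a set $Y$, with $|Y|\le k+h$. The aligned
summands cancel in the identity
\begin{equation}\label{eq:difference}
\sum_{i\in S}\bar P_Aa_i\otimes\bar P_Bb_i\otimes\bar P_Cc_i
-\sum_{l\in Y}\bar a_l'\otimes\bar b_l'\otimes\bar c_l'=G,
\end{equation}
where $G=(\bar P_A\otimes\bar P_B\otimes\bar P_C)T-\bar T$. Let $F_1$ be a field of
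definition of the maps and subspaces, of transcendence degree at most $6N^2$ over
$F_0$. Then $G$ is defined over $F_1$, and $\df(D_S|F_1)\le6N^2$ by
Lemma~\ref{lem:generic}(iii).

\emph{Two nearly equal spaces of matrices.}
Choose $p_A:A/U_A\to\bbC^m$ and $p_B:B/U_B\to\bbC^m$ with entries algebraically
independent over $F_1(D,D')$. Adjoin them to $F_1$ to obtain $F_2$. This does not
change the deficiency of $D_S$. Put
\[
x_i=p_A\bar P_Aa_i\otimes p_B\bar P_Bb_i,\qquad
y_l=p_A\bar a_l'\otimes p_B\bar b_l',
\]
with spans $L$ and $L'$. The maps $p_A\bar P_A$ and $p_B\bar P_B$ are surjective.
So the factors of the $x_i$ have deficiency at most $6N^2\le m\eta k$ over $F_2$.
Lemma~\ref{lem:relations} with $Z=0$ and $s=\eta k$ gives $\dim L\ge k-7\eta k$.

Put $d=\dim\bigl((L+L')/L'\bigr)$. Apply $p_A\otimes p_B$ to
\eqref{eq:difference} and reduce modulo $L'$. This imposes
$d\rank\bar P_C\ge dN/2$ independent affine-linear equations on $c_S$. They are
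defined over the field obtained from $F_2(a_S,b_S)$ by adjoining the factors of
the $y_l$. Hence
\[
dN/2\le6N^2+2m(k+h),\qquad\text{so}\qquad d\le12N+8\eta k\le9\eta k.
\]
It follows that $\dim L'\ge k-16\eta k$ and
$\dim(L+L')\le k+10\eta k\le\dim L+17\eta k$.

\emph{The first two factors.}
Apply Proposition~\ref{prop:matching} with $s=17\eta k$. It gives $U,V$ of
dimension $O(k/N)$, a set $S'\subseteq S$ of size $k-O(\eta k)$, and distinct
partners $l(i)$ for $i\in S'$. The first two factors of $x_i$ and $y_{l(i)}$ agree
modulo $U,V$ up to nonzero scalars. So there are $\mu_i\ne0$ such that
\[
\delta_i=\bar a_{l(i)}'-\mu_i\bar P_Aa_i\qquad\text{satisfies}\qquad
p_A\delta_i\in U.
\]
Choose at most $\dim U$ indices whose vectors $p_A\delta_i$ span all the others.
Let $U^\sharp$ be spanned by $\bar a_{l(i)}'$ and $\bar P_Aa_i$ for those indices.
For any $i\in S'$, the space
$U^\sharp+\spn\{\bar a_{l(i)}',\bar P_Aa_i\}$ is defined over $F_1(D,D')$ and has
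dimension at most $2\dim U+2\le m$. The generic map $p_A$ is injective on it.
Since $p_A\delta_i\in p_AU^\sharp$, we conclude that $\delta_i\in U^\sharp$.

Enlarge $U_A$ by $U^\sharp$, and treat $U_B$ in the same way. Each gains $O(k/N)$
dimensions. Move the scalars into the third factors. With bars now referring to
the enlarged subspaces,
\[
\bar a_{l(i)}'=\bar P_Aa_i,\qquad\bar b_{l(i)}'=\bar P_Bb_i\qquad(i\in S').
\]

\emph{The third factor.}
The maps $\bar P_A,\bar P_B$ still have rank at least $m$. Choose $q_A,q_B$ with
values in $\bbC^m$ so that $q_A\bar P_A$ and $q_B\bar P_B$ are surjective. Only
$O(\eta k)$ summands in the two sums of \eqref{eq:difference} have no partner.
Apply $q_A\otimes q_B$ to that identity. Let $Z$ be spanned by the third-mode
slices of the image of $G$ and by the rank-one matrices coming from the summands
without partners. Then
\[
\sum_{i\in S'}q_A\bar P_Aa_i\otimes q_B\bar P_Bb_i\otimes
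(\bar P_Cc_i-\bar c_{l(i)}')\in Z\otimes(C/U_C).
\]
We have $\dim Z\le N+O(\eta k)\le m^2/10$. The maps and $Z$ are defined over an
extension of $F_0$ of transcendence degree $O(N^2)+O(m\eta k)=O(m\eta k)$. By
Lemma~\ref{lem:generic}(iii), this also bounds the deficiency of the pairs
$(q_A\bar P_Aa_i,q_B\bar P_Bb_i)_{i\in S'}$ over that extension.

Lemma~\ref{lem:relations} now applies with $s=O(\eta k)$. After deleting
$O(\eta k)$ indices from $S'$, the differences $\bar P_Cc_i-\bar c_{l(i)}'$ span
a space of dimension $O(\eta k/m)=O(k/N)$. Enlarge $U_C$ by this space, and add the
remaining indices of $S'$ to $I$. The new loss is $O(\eta k)\le k/2$.
\end{proof}

\section{Confinement of low paths}\label{sec:confine}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\eta,\Gamma'$ from Proposition~\ref{prop:halve}. Choose
$0<\tau\le10^{-7}$ with
\[
150\sqrt\tau\le\eta^3,\qquad 2\tau+300\Gamma'\sqrt\tau\le1/200.
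\]
Then choose $\kappa_0$ small in terms of $\eta,\tau$, and let $N$ be large. Write
$R_*=R_*(T)$ and put
\[
t=\lfloor\tau N\rfloor,\qquad h=\lfloor\kappa_0\max(R_*,N)\rfloor,\qquad
k_0=\eta^{-3}(h+N).
\]
Every decomposition of length at least $0.75N^2$ is non-optimal, by
Lemma~\ref{lem:generic}. If $R_*<4\eta^{-3}N$, then $3h\le N$, and $D$ itself is
an $h$-trap by Lemma~\ref{lem:kruskal}. We may therefore assume
$4\eta^{-3}N\le R_*\le N^2$. Our choices then ensure
\begin{equation}\label{eq:budget}
k_0+2h<R_*,\qquad k_0+2h\le tN/1000.
\end{equation}

We claim that every decomposition on an $h$-path from $D$ has an alignment of
width at most $N/200$ and loss at most $k_0$. This is clear for $D$. Suppose it
holds at one point of the path, and let $D'$ be the next point. Dropping the
indices of the discarded summands leaves an alignment of $D'$ of width at most
$N/200$ and loss $k\le k_0+h$.

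This alignment has rank at least $0.99N$. Indeed, suppose the aligned factors in
some mode spanned a subspace of codimension at least $N/200$. The quotient by that
subspace would kill all aligned summands. The resulting image of $T$ would have
rank at most $k+h<R_*$, which is impossible. Passing to the quotient by $U_A$,
$U_B$ or $U_C$ costs at most another $N/200$ dimensions.

By \eqref{eq:budget}, Proposition~\ref{prop:width} applies. It gives an alignment
of width at most $2\tau N$, rank at least $0.98N$, and loss
$k_1\le150\sqrt\tau\,N^2\le\eta^3N^2$. Apply Proposition~\ref{prop:halve}
repeatedly while the loss exceeds $k_0$. The increases in width are bounded by a
geometric series with sum
\[
2\Gamma'k_1/N\le300\Gamma'\sqrt\tau\,N.
\]
Thus the width stays at most $N/200$ and the rank stays above $N/2$. The process
ends with loss at most $k_0$, proving the claim.

Every decomposition on an $h$-path from $D$ therefore has length at least
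$r-k_0\ge0.75N^2$. Let $D^*$ be a shortest decomposition lying on such a path. It
is non-optimal, and $|D^*|\le r$. Any $h$-path from $D^*$ prolongs an $h$-path from
$D$, so it contains nothing shorter than $D^*$. Hence $D^*$ is an $h$-trap.
\end{proof}

\section{Consequences}\label{sec:consequences}

Large quotients of matrix multiplication are as hard as the whole tensor, up to a
constant factor.

\begin{lemma}\label{lem:quotient}
Over $\bbC$, we have $R_*(\M{n,n,n})\ge R(n)/400^3$.
\end{lemma}

\begin{proof}
View the tensor as the trilinear form $\tr(XYZ)$. By cyclic symmetry it suffices
to consider quotients in the first mode. Such a quotient restricts $X$ to a
subspace $\mathcal U$ of dimension at least $n^2/200$. Replacing $\mathcal U$ by
$G_1\mathcal UG_2^{\mathsf T}$, with $G_1,G_2$ invertible, gives an isomorphic
tensor.

By the Borel fixed-point theorem \cite[Thm.~10.4]{Bor}, the closure of this orbit
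in the Grassmannian contains a subspace $\mathcal U_0$ fixed by all pairs of
invertible upper triangular matrices. It is spanned by matrix units, and the set
of their positions is closed under moving up or left. Put $p=\lceil n/400\rceil$.
If the position $(p,p)$ were absent, we would have
$\dim\mathcal U_0\le2(p-1)n<n^2/200$. So $\mathcal U_0$ projects onto the leading
$p\times p$ block. This is an open condition, and it therefore holds for some
member of the orbit.

For that member, restrict $Y$ and $Z$ to their leading $p\times p$ blocks. The
resulting form contains $\M{p,p,p}$, so the quotient has rank at least $R(p)$.
Block multiplication gives $R(n)\le400^3R(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} with $N=n^2$, together with
Lemma~\ref{lem:quotient}. An $h$-trap is also a trap for every smaller value of
$h$, so we may take $\kappa=\kappa_0/400^3$. The upper bound is
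Proposition~\ref{prop:upper}. Finally $R(n)\ge n^2$, and $R(n)=n^{\omega+o(1)}$
\cite[Ch.~15]{BCS}.
\end{proof}

For generic tensors the barrier is a constant fraction of the length of the trap.

\begin{corollary}
If the entries of $T\in\bbC^N\otimes\bbC^N\otimes\bbC^N$ are algebraically
independent over $\bbQ$, then $\beta(T)=\Theta(N^2)$ as $N\to\infty$.
\end{corollary}

\begin{proof}
A quotient map has at most $N^2$ entries. Over the field they generate, every image
of $T$ in the definition of $R_*(T)$ has transcendence degree at least
$N^3/200-N^2$. A tensor of rank $\rho$ has transcendence degree at most $3N\rho$.
Hence $R_*(T)=\Omega(N^2)$. Apply Theorem~\ref{thm:general} and
Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}\label{cor:search}
Over every field, for sufficiently large $n$, the tensor $\M{n,n,n}$ has a
non-optimal decomposition that is shorter than the standard algorithm and has
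escape height greater than $\sqrt n$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:short}, with $h=\lfloor\sqrt n\rfloor$ in part (b), and the
bound $R(n)=O(n^{2.38})$, valid over every field \cite{CW}.
\end{proof}

These are worst-case statements about the starting decomposition. They do not show
that a search begun at the standard algorithm, or at the $48$-term decomposition
of \cite{Aga}, must climb. The constant $\kappa$ in our proof is very small, and
$n_0$ is very large. Two questions remain open here. The first is whether
Theorem~\ref{thm:main} holds over $\bbF_2$, where our dimension arguments do not
apply. The second is whether height $\Omega(R(n))$ is already attained at length
$O(R(n))$.

\end{document}
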